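# Using dual norms to solve linear least squares problems at a cost nearly linear in their Skeel condition number

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that the mixed condition number of a linear least squares problem, taken at a zero residual, bounds the cost of solving the problem for every right-hand side. Let A be an m-by-n matrix of full column rank without zero rows, and let a bound K on ‖ |A^†||A| ‖_∞ be given. A deterministic iteration then reduces the infinity norm error bound by a factor ε using O(K log⁴(2mKΔ) log(2K/ε)) products with A, |A| and their transposes, in exact arithmetic. Here Δ is the ratio between the largest and smallest row 1-norms. No bound on the spectral condition number is needed, and the size of the residual enters only through a logarithm. The result extends to any prescribed componentwise norm on the solution space. For algorithms that pass information only along the nonzero entries of A, we show that a cost of order K log Δ is necessary.

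**Keywords:** linear least squares, mixed condition number, componentwise perturbations, dual norm, adjoint operator, iterative method.

**AMS Subject Classification:** 65F10, 65F20, 65F35.

## 1. Introduction.

A normwise condition number describes both the sensitivity of a problem and the work needed to solve it iteratively. For the linear least squares problem (LLSP) min ‖Ax − b‖₂, LSQR [11] needs O(κ₂(A) log(1/ε)) products with A and Aᵀ. This order cannot be improved in terms of κ₂ alone [6]. However, κ₂(A) can be huge for a problem that is insensitive to relative errors in its entries, for instance when the rows carry very different weights.

The sensitivity of such problems is described by componentwise analysis [13, 3]. Using the adjoint of the derivative of the solution, Baboulin and Gratton [1] obtained exact mixed and componentwise condition numbers for a linear functional of the LLSP solution. When the residual is zero and the functional is the identity, these numbers are within a factor 2 of

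cond_y(A) = max_j (|A^†||A|y)_j / y_j,  (1)

where the positive vector y defines the norm on the solution space. For y = **1**, the vector of ones, this is Skeel's condition number ‖ |A^†||A| ‖_∞. We ask whether (1) also bounds the work needed to solve the LLSP.

For a *consistent* system, a positive answer follows by restarting Sherman's method for infinity norm regression [12]. With a nonzero residual that method converges to a different vector, and applying it to the normal equations brings back the conditioning of AᵀA. Near-optimal column scalings can be computed [8], but Section 3.6 gives matrices with cond_**1**(A) = O(1) whose spectral condition number is arbitrarily large under every column scaling. The iterative method of [4] for layered weights is analysed through a bound that holds for all weights simultaneously [15]. Nearly linear time solvers such as [14] need graph structure. To our knowledge, no earlier bound on the cost of a general LLSP is polynomial in (1) and only polylogarithmic in the dimension and the row scaling.

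We prove such a bound, and it is nearly linear in (1). Given y and K ≥ cond_y(A), we solve the LLSP to high accuracy in K times a polylogarithmic number of matrix-vector products (Theorem 2). The term of the condition number that involves (AᵀA)⁻¹ and the residual does not multiply the cost. We also evaluate the exact condition number of [1] for any scalar functional at a similar cost. Theorem 3 shows that the factor K and a factor log Δ are both needed by local algorithms, a class that includes ours.

The proof uses the duality result of [1] as an algorithmic tool. A bound on the solution operator in the infinity norm is also a bound on its adjoint in the 1-norm. Hence, when the residual of the normal equations is small in the 1-norm, the remaining correction to the least squares residual is small in the 1-norm too. This allows us to halve the residual of the normal equations at the price of a small componentwise change in b.

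Several ingredients come from earlier work. The regularizer and the iteration of Section 2 are those of Sherman [12], which build on dual extrapolation [10]. We adapt them to bounded variables with an additional coupling and give complete proofs. The outer loop is a form of iterative refinement [2]. Proximity bounds have been used to drive scaling algorithms in separable convex optimization [7] and linear programming [5]. The duality between the two norms is familiar for electrical flows [9].

Throughout, arithmetic is exact and the exponential counts as one operation. Absolute values, squares and inequalities of vectors are understood entrywise. The vector clip_η(v) is obtained by projecting each entry of v onto [−η, η].

## 2. Solving bilinear problems in a pair of dual norms.

### 2.1. Preliminary results on a coupled regularizer.

Let G be a matrix with M rows, no zero column and ‖G‖_∞ ≤ 1. Let γ ∈ R^M be positive, let τ > 0, and set

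Z = { u = (v, p) : ‖v‖_∞ ≤ 1, 0 ≤ p ≤ γ }.

Let H be a skew-symmetric matrix such that, for all p, p′ ∈ R^M,

|p′ᵀHp| ≤ 4 (Σ_i p_i²/γ_i)^{1/2} (Σ_i p_i′²/γ_i)^{1/2}.  (2)

For a constant vector F₀, we consider

F(v, p) = (Gᵀp, Hp − Gv) + F₀,

φ(v, p) = pᵀ|G|v² + 6 Σ_i (p_i ln(p_i/τ) − p_i).

The linear part J of F is skew-symmetric.

**Lemma 1.** *The function φ is convex on Z. Let u, u′, u″ ∈ Z have a mean u_c whose p-part is positive, and set Γ = φ(u) + φ(u′) + φ(u″) − 3φ(u_c). Then*

⟨F(u′) − F(u), u′ − u″⟩ ≤ (45/2) Γ.

*Proof:* At a point of Z with p > 0, the second derivative of φ in a direction (δv, δp) is

Σ_{i,j} |G_ij| (2p_i δv_j² + 4v_j δv_j δp_i) + 6 Σ_i δp_i²/p_i.

Since |4v_j δv_j δp_i| ≤ p_i δv_j² + 4δp_i²/p_i and ‖G‖_∞ ≤ 1, it is at least

Σ_{i,j} |G_ij| p_i δv_j² + 2 Σ_i δp_i²/p_i.  (3)

This proves convexity. Let p^c be the p-part of u_c, and define the Euclidean norm

‖(δv, δp)‖_c² = Σ_{i,j} |G_ij| p^c_i δv_j² + Σ_i δp_i²/p^c_i.

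Let z be one of u, u′, u″. For 0 ≤ t < 1, the p-part of u_c + t(z − u_c) lies between (1 − t)p^c and 3p^c. Taylor's formula with integral remainder and (3) give

φ(z) − φ(u_c) − ⟨∇φ(u_c), z − u_c⟩ ≥ (1/3) ‖z − u_c‖_c².

Summing over the three points, we get Γ ≥ (1/3) Σ_z ‖z − u_c‖_c².

Next, the Cauchy–Schwarz inequality yields

|δpᵀG δv| ≤ (Σ_i δp_i²/p^c_i)^{1/2} (Σ_{i,j} |G_ij| p^c_i δv_j²)^{1/2}.

Together with (2) and p^c ≤ γ, this shows that |⟨Jz, z′⟩| ≤ 5‖z‖_c‖z′‖_c for all vectors z, z′. The squared sides of a triangle sum to three times the squared distances from its vertices to their mean. Therefore

⟨J(u′ − u), u′ − u″⟩ ≤ (5/2)(‖u′ − u‖_c² + ‖u′ − u″‖_c²) ≤ (15/2) Σ_z ‖z − u_c‖_c² ≤ (45/2) Γ. ∎

For θ = (θ^v, θ^p), let Φ(θ) = max_{u∈Z} ⟨θ, u⟩ − φ(u). A point of Z is a *δ-maximizer for θ* if it attains this maximum to within δ.

**Lemma 2.** *Starting from v⁽⁰⁾ = 0, define*

p⁽ᵏ⁾_i = min{ γ_i, τ exp((θ^p − |G|(v⁽ᵏ⁻¹⁾)²)_i / 6) },

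v⁽ᵏ⁾_j = clip₁( θ^v_j / (2(|G|ᵀp⁽ᵏ⁾)_j) ).

*Then p⁽ᵏ⁾ > 0, and (v⁽ᵏ⁾, p⁽ᵏ⁾) is a 3^{1−k}‖γ‖₁-maximizer for θ.*

*Proof:* Let δ_k = ‖(v⁽ᵏ⁾)² − (v⁽ᵏ⁻¹⁾)²‖_∞, so that δ₁ ≤ 1. From step k to step k + 1, each ln p_i changes by at most δ_k/6. The same then holds for each ln(|G|ᵀp)_j. As a function of the latter, v_j² has Lipschitz constant at most 2. Hence δ_{k+1} ≤ δ_k/3 and δ_k ≤ 3^{1−k}.

Replace θ^p by θ^p + |G|((v⁽ᵏ⁾)² − (v⁽ᵏ⁻¹⁾)²). Then (v⁽ᵏ⁾, p⁽ᵏ⁾) satisfies the first-order optimality conditions in both blocks, and it is an exact maximizer by concavity. The replacement changes the difference between any two values of the objective by at most δ_k‖γ‖₁. ∎

### 2.2. Application to bilinear problems.

The bound in the next theorem depends on the 1-norm of the comparison point, but only logarithmically on the size of Z.

**Theorem 1.** *Let Λ ≥ max{1, ln(‖γ‖_∞/τ)} and let T ≥ 1 be an integer. With O(T(Λ + ln T)) products with G, |G|, their transposes and H, and as many entrywise vector operations, we can compute ū ∈ Z such that*

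⟨F(u), ū − u⟩ ≤ 315 (Λ‖p‖₁ + Mτ)/T  *for all* u = (v, p) ∈ Z.

*Proof:* Set h = 1/45, δ = Mτ/(2T) and θ₀ = 0. For t = 0, …, T − 1:

1. compute a δ-maximizer u_t for θ_t,
2. compute a δ-maximizer u′_t for θ_t − 2hF(u_t),
3. set θ_{t+1} = θ_t − hF(u′_t).

The output ū is the mean of the u′_t. By Lemma 2, each maximizer takes O(Λ + ln T) products and has a positive p-part.

Fix t, and write u = u_t, u′ = u′_t and ψ = ⟨θ_t, ·⟩ − φ. Let u″ be an exact maximizer for θ_{t+1}. With the notation of Lemma 1, steps 1 and 2 give

3ψ(u) + 3δ ≥ 3ψ(u_c) = ψ(u) + ψ(u′) + ψ(u″) + Γ,

ψ(u′) + δ ≥ ψ(u″) + 2h⟨F(u), u′ − u″⟩.

Adding these inequalities and dividing by 2, we get

ψ(u) ≥ ψ(u″) + h⟨F(u), u′ − u″⟩ + Γ/2 − 2δ.

We have Φ(θ_t) ≥ ψ(u) and ψ(u″) = Φ(θ_{t+1}) + h⟨F(u′), u″⟩. Thus

Φ(θ_t) − Φ(θ_{t+1}) ≥ h⟨F(u′), u′⟩ − h⟨F(u′) − F(u), u′ − u″⟩ + Γ/2 − 2δ ≥ h⟨F(u′), u′⟩ − 2δ,

where the last step is Lemma 1.

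Now let u = (v, p) be any point of Z. We sum over t and use Φ(θ_T) ≥ ⟨θ_T, u⟩ − φ(u) to obtain

h Σ_t ⟨F(u′_t), u′_t − u⟩ ≤ φ(u) + Φ(0) + 2Tδ.

By skew symmetry, the left side equals hT⟨F(u), ū − u⟩. On the right, φ(u) ≤ 6Λ‖p‖₁, Φ(0) ≤ 6Mτ and 2Tδ = Mτ. ∎

## 3. The cost of a linear least squares problem in terms of its condition number.

### 3.1. Least squares conditioning.

Let A ∈ R^{m×n} have full column rank and no zero row, and let x = A^†b and r = b − Ax. For ℓ ∈ Rⁿ, set c = (AᵀA)⁻¹ℓ. By [1, Equation (9)], the absolute condition number of ℓᵀx under componentwise relative perturbations of A and b is

K_∞(ℓ, A, b) = Σ_{i,j} |a_ij| |c_j r_i − x_j (Ac)_i| + Σ_i |b_i| |(Ac)_i|.  (4)

The mixed condition number K_∞(I, A, b) of x is the maximum of (4) over the canonical vectors ℓ. If x has no zero component, the componentwise condition number K_c(I, A, b) is the same maximum with the jth term divided by |x_j|.

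When r = 0, these n terms are the entries of |A^†|(|A||x| + |Ax|). Consequently

cond_**1**(A) ≤ K_∞(I, A, A**1**) ≤ 2 cond_**1**(A),

cond_{|x|}(A) ≤ K_c(I, A, Ax) ≤ 2 cond_{|x|}(A).  (5)

We call a *step* one product with A, Aᵀ, |A| or |A|ᵀ, together with O(1) entrywise operations on vectors. A step costs O(nnz(A)) operations, where nnz(A) is the number of nonzero entries of A.

### 3.2. Choice of norms.

Let y > 0 and K ≥ cond_y(A) be given. We set

d = |A|y, D = diag(d), Y = diag(y), Δ = max_i d_i / min_i d_i,

B = D⁻¹AY, Ω = D² = diag(ω), N = BᵀΩB, W = N⁻¹BᵀΩ = Y⁻¹A^†D.

Then

‖B‖_∞ = 1 and ‖W‖_∞ = cond_y(A) ≤ K.

Since WB = I, we have K ≥ 1. Let ω_min and ω_max be the extreme values of |ω_i|, so that ω_max/ω_min = Δ².

We measure solutions and right-hand sides in the infinity norm. Residuals of the normal equations are measured in its dual, the 1-norm.

### 3.3. Use of the adjoint operator.

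**Proposition 1.** *For every g ∈ Rⁿ,*

‖ΩBN⁻¹g‖₁ ≤ K‖g‖₁  *and*  ‖N⁻¹g‖_∞ ≤ K²‖g‖₁/ω_min.

*Proof:* Since N is symmetric, ΩBN⁻¹ = Wᵀ. An operator and its adjoint have the same norm when the adjoint is measured in the dual norms [1, Theorem 1], so ‖Wᵀ‖₁ = ‖W‖_∞ ≤ K. The second inequality follows from the first and from N⁻¹ = WΩ⁻¹Wᵀ. ∎

The second bound depends on the row scaling, but the first does not. Only the first will affect the cost by more than a logarithm.

### 3.4. Halving the residual of the normal equations.

Fix g ∈ Rⁿ with ‖g‖₁ ≤ ω_min/K. Set X = 3K, and for f ∈ R^m and z ∈ Rⁿ define

R(f, z) = BᵀΩ(f − Bz) + g.

**Proposition 2.** *Suppose that ‖f‖_∞ ≤ 2, ‖z‖_∞ ≤ X and ‖R(f, z)‖₁ ≤ s, where s > 0. Let 0 < η ≤ 1/2, Λ ≥ max{1, ln(24mKω_max/s)} and T = ⌈315ΛX/η⌉. In O(T(Λ + ln T)) steps we can compute f′ and z′ such that*

‖f′ − f‖_∞ ≤ η, ‖z′‖_∞ ≤ X, ‖R(f′, z′)‖₁ ≤ s/2.

*Proof:* Write R = R(f, z), and consider the exact solution and the exact correction

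z° = Wf + N⁻¹g,  w° = ΩB(z° − z).

We have N(z° − z) = R. Proposition 1 then gives

‖z°‖_∞ ≤ X, Bᵀw° = R, ‖w°‖₁ ≤ Ks, |w°| ≤ 2X|ω|.  (6)

We look for approximations of z° and w° through the function

𝓛(ξ, w; a, ζ) = aᵀ(R − Bᵀw) + X⁻¹ζᵀ(B(Xξ − z) − Ω⁻¹w).

It is to be minimized in (ξ, w) and maximized in (a, ζ). Write w = w⁺ − w⁻ and ζ = ζ⁺ − ζ⁻, and take

v = (ξ, a) ∈ [−1, 1]^{2n}, p = (w⁺, w⁻, ζ⁺, ζ⁻), 0 ≤ w^±, ζ^± ≤ 2X|ω|.

Let F be the gradient of 𝓛 with its sign reversed in the variables a and ζ^±. Then F has the form of Section 2.1, with M = 4m and

Gv = (Ba, −Ba, Bξ, −Bξ),  p′ᵀHp = X⁻¹(ζ′ᵀΩ⁻¹w − w′ᵀΩ⁻¹ζ).

The matrix G has no zero column and ‖G‖_∞ = 1.

To check (2), note that the four variables attached to row i share the upper bound γ_i = 2X|ω_i|. We have

|w_i| ≤ (2γ_i)^{1/2} (((w_i⁺)² + (w_i⁻)²)/γ_i)^{1/2},

and similarly for ζ_i. Since 2γ_i/(X|ω_i|) = 4, the Cauchy–Schwarz inequality gives (2).

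We apply Theorem 1 with τ = s/(4m), so that Mτ = s and ‖γ‖_∞/τ = 24mKω_max/s. Denote the output by (ξ̄, w̄; ā, ζ̄). Since 𝓛 is affine in each of its two groups of variables,

⟨F(u), ū − u⟩ = 𝓛(ξ̄, w̄; a, ζ) − 𝓛(ξ, w; ā, ζ̄).  (7)

Define

z′ = Xξ̄, e = B(z′ − z) − Ω⁻¹w̄, f′ = f + clip_η(e).

The first two claims of the proposition hold by construction.

For the third, we choose the comparison point u as follows:

- ξ = z°/X and w = w°,
- a = sign(R − Bᵀw̄),
- ζ = Xχ, where χ_i = |ω_i| sign(e_i) if |e_i| > η, and χ_i = 0 otherwise.

We split w and ζ into their positive and negative parts. By (6), u belongs to Z and ‖p‖₁ ≤ Ks + X‖χ‖₁. Moreover, 𝓛(z°/X, w°; ·, ·) vanishes identically. Theorem 1 and (7) therefore yield

‖R − Bᵀw̄‖₁ + χᵀe ≤ 315(ΛKs + ΛX‖χ‖₁ + s)/T ≤ ηs + η‖χ‖₁,

where we used ΛK + 1 ≤ ΛX. Since χᵀe − η‖χ‖₁ = ‖Ω(e − clip_η(e))‖₁, we obtain

‖R − Bᵀw̄‖₁ + ‖Ω(e − clip_η(e))‖₁ ≤ s/2.  (8)

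Finally, the definitions of e and f′ give

R(f′, z′) = R − Bᵀw̄ − BᵀΩ(e − clip_η(e)).

As ‖Bᵀ‖₁ = 1, the third claim follows from (8). ∎

### 3.5. Expression of the cost.

We allow an extra term ℓ in the normal equations, so that the adjoint solution in (4) is covered as well. The LLSP is the case ℓ = 0.

**Theorem 2.** *Let A ∈ R^{m×n} have full column rank and no zero row. Let y > 0 and K ≥ cond_y(A) be given, and set*

d = |A|y, Δ = max_i d_i / min_i d_i, S = ⌈log₂(4mKΔ²)⌉.

*Let x solve AᵀAx = Aᵀb + ℓ, and let β > 0 satisfy |b| ≤ βd and K|ℓ|ᵀy ≤ β min_i d_i². For 0 < ε < 1, a deterministic algorithm computes x̂ with*

|x̂ − x| ≤ εβy

*in O(K S⁴ log(2K/ε)) steps.*

*Proof:* We first describe one *round*. Its input is a pair (f, g) such that

‖f‖_∞ ≤ 1 and ‖g‖₁ ≤ ω_min/K.  (9)

Set f₀ = f, z₀ = 0, η = 1/(2S) and s_k = 2mω_max 2^{−k}. Then ‖R(f₀, z₀)‖₁ ≤ s₀. For k = 0, …, S − 1, apply Proposition 2 to (f_k, z_k) with s = s_k, and call the result (f_{k+1}, z_{k+1}).

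The hypotheses remain satisfied because ‖f_k − f‖_∞ ≤ kη ≤ 1/2. We may take Λ = 2S, since S ≥ 2 and

24mKω_max/s_k = 12K·2^k ≤ (3/2)4^S.

Then T = O(KS²) and ln T = O(S), so the round takes O(KS⁴) steps.

At the end of the round, set f̃ = 2(f − f_S) and g̃ = 2R(f_S, z_S). Since s_S ≤ ω_min/(2K), the pair (f̃, g̃) again satisfies (9). From N⁻¹R(f_S, z_S) = Wf_S − z_S + N⁻¹g, we get

Wf + N⁻¹g = z_S + (1/2)(Wf̃ + N⁻¹g̃).  (10)

Now Y⁻¹x = β(Wf + N⁻¹g), where f = D⁻¹b/β and g = Yℓ/β. This pair satisfies (9) by the assumptions on β. We perform j rounds, each starting from the pair produced by the previous one, and let z⁽ⁱ⁾ be the vector z_S of round i. Set

x̂ = βY Σ_{i=1}^{j} 2^{1−i} z⁽ⁱ⁾.

By (10), Y⁻¹(x − x̂) = 2^{−j}β(Wf + N⁻¹g) for the last pair (f, g). By (9) and Proposition 1, this vector has infinity norm at most 2K·2^{−j}β. It remains to take j = ⌈log₂(2K/ε)⌉. ∎

**Remark 1.** When ℓ = 0, a crude bound K_max ≥ cond_y(A) is enough. We run the algorithm for K = 1, 2, 4, …, with j = ⌈log₂(2K_max²/ε)⌉ rounds, and test (9) after each round. Identity (10) holds for any K. If all tests succeed, the error is thus at most 2K_max²2^{−j}βy ≤ εβy. The tests succeed at the latest when K reaches cond_y(A), so K_max enters the cost only through j.

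**Remark 2.** The positivity of ω was never used. Let Σ be a diagonal matrix of signs with AᵀΣA nonsingular. Taking Ω = ΣD² proves Theorem 2 for the indefinite problem AᵀΣ(b − Ax) = 0, with A^† replaced by (AᵀΣA)⁻¹AᵀΣ in (1).

### 3.6. Cost for some norms on the solution space.

**3.6.1. Use of the infinity norm.** Take y = **1**, so that d contains the 1-norms of the rows of A. By (5), any K ≥ K_∞(I, A, A**1**) is admissible. For every b ≠ 0 and every tolerance 0 < δ < β, we get ‖x̂ − x‖_∞ ≤ δ in

O(nnz(A) K S⁴ log(2Kβ/δ))

operations, where β = max_i |b_i|/d_i. Since β ≤ ‖x‖_∞ + max_i |r_i|/d_i, a large residual affects only the last logarithm.

This bound does not follow from a spectral bound after column scaling. Number the unknowns from 0, and let a₀ be the first column of A. For every positive diagonal E and every v with v₀ = 1, we have ‖AE‖₂ ≥ E₀₀‖a₀‖₂ and σ_min(AE) ≤ E₀₀‖Av‖₂. Hence

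κ₂(AE) ≥ ‖a₀‖₂/‖Av‖₂.  (11)

Let the rows of A be the linear forms x₀ and x_j − x₀ (1 ≤ j < n), each listed twice, with n ≥ 2. Then cond_**1**(A) = 3 and Δ = 2. On the other hand, (11) with v = **1** gives κ₂(AE) ≥ √n for every E.

**3.6.2. Use of a componentwise norm.** Suppose that x has no zero component and that we know a vector y with |x| ≤ y ≤ μ|x|. By (5), cond_y(A) ≤ μK_c(I, A, Ax). Given a bound K on the right side, Theorem 2 computes every component of x to relative accuracy εβμ in O(KS⁴ log(2K/ε)) steps.

**3.6.3. Evaluation of the condition number of a functional.** Formula (4) can be evaluated without factorizing A.

**Corollary 1.** *Let A, y, K, d and S be as in Theorem 2, let |b| ≤ βd with β > 0, and let ℓ ≠ 0. For 0 < δ < 1, the number K_∞(ℓ, A, b) can be computed with absolute error at most δβ|ℓ|ᵀy in O(nnz(A) K S⁴ (S + log(1/δ))) operations.*

*Proof:* Set α = Kβ and α′ = K²|ℓ|ᵀy/ω_min. Then |x| ≤ αy, |c| ≤ α′y, |r| ≤ 2αd and |Ac| ≤ α′d. Two applications of Theorem 2 give each of these four vectors with an error at most ε times the stated bound.

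We insert the approximations in (4). Each product c_j r_i or x_j(Ac)_i has an error at most 3ε times its bound. Since |A|y = d, the total error is at most

10εαα′ Σ_i d_i² ≤ 10εK³mΔ²β|ℓ|ᵀy.

We take ε = δ/(10K³mΔ²). ∎

### 3.7. A lower bound for local algorithms.

Consider the bipartite graph that joins row i to column j when a_ij ≠ 0. We say that an algorithm has *radius t* if, for given A, y, K, β and ε, each computed component x̂_j depends only on the entries of b within distance t of column j.

The algorithm of Theorem 2 uses no inner products, and each of its steps moves information across one edge. Its radius is therefore at most its number of steps.

**Theorem 3.** *Let k ≥ 2 be an integer and let t ≥ 2k be even. There is a (t + 2)-by-(t + 1) matrix A, with at most two nonzero entries in each row and column, that has the following properties for y = **1**.*

1. *We have cond_**1**(A) ≤ 6k and t ≥ (k/2) ln Δ.*
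2. *Every algorithm of radius t makes an error ‖x̂ − x‖_∞ ≥ 1/2 for some b with |b| ≤ d.*
3. *For every positive diagonal E, κ₂(AE) ≥ Δ/6.*

*Proof:* Let q = 1 − 1/k. Let C have the rows x₀, then x_i − qx_{i−1} for 1 ≤ i ≤ t, and finally x_t, numbered from 0 to t + 1. Set

Q = diag(1, q^{−t}, …, q^{−t}), A = Q^{1/2}C, b = Q^{1/2}f.

Then Δ = (1 + q)q^{−t/2}. Since ln(1/q) ≤ 2/k, we have ln Δ ≤ ln 2 + t/k ≤ 2t/k.

The null space of Cᵀ is spanned by the vector λ with λ_i = −q^{t−i} for i ≤ t and λ_{t+1} = 1. Hence ρ = f − Cx is given by

ρ = q^{−t}Q⁻¹λ (λᵀf)/σ, where σ = 1 + q^t + Σ_{j<t} q^{2j}.

We have ‖q^{−t}Q⁻¹λ‖_∞ = 1 and ‖λ‖₁ ≤ 2σ, so ‖ρ‖_∞ ≤ 2‖f‖_∞. The first t + 1 rows of C form a triangular matrix whose inverse has infinity norm at most k. Thus ‖x‖_∞ ≤ 3k‖f‖_∞. As |C|**1** ≤ 2·**1**, this gives cond_**1**(A) ≤ 6k and proves the first property.

Now take f_i = 0 for i ≤ t/2 and f_i = sign(λ_i) otherwise. Then |b| ≤ d, and

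x₀ = −ρ₀ = λᵀf/σ ≥ (1 + k(1 − q^{t/2}))/(2 + k) ≥ 1/2.

Row i ≥ 1 is at distance 2i − 1 from column 0, so b vanishes within distance t of that column. An algorithm of radius t therefore returns the same x̂₀ for b and −b, while the exact values differ by at least 1. This proves the second property.

For the third, apply (11) with v_j = q^j. We have ‖Av‖₂² = 1 + q^t ≤ 2 and ‖a₀‖₂ ≥ q^{1−t/2} ≥ Δ/4. ∎

## 4. Conclusion.

We have shown that the zero-residual mixed condition number of a least squares problem bounds the cost of solving it, up to logarithmic factors and for every right-hand side. Among local algorithms, the linear dependence on this number is optimal, and a logarithmic dependence on the row scaling cannot be avoided.

The analysis is in exact arithmetic, and we have not optimized the constants or the powers of the logarithms. The vector y that defines the norm on the solution space must be supplied. This is no restriction for the infinity norm. For componentwise relative accuracy, we do not know whether the same cost can be achieved without an estimate of |x|.
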